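\documentclass[a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ac}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

\newcommand{\pb}{\noindent\textbf{Proof. }}
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}

\title{Exact Solvability Conditions for Robust Positive Consensus of Heterogeneous Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper determines when heterogeneous positive linear agents can reach a patterned output consensus with nonnegative states, internal stability, and an $L_2$ gain from nonnegative disturbances strictly below a given level. Each agent measures its own state, the graph switches among connected undirected graphs, and the pattern is a Metzler system without stable modes, started at the average of the agents' private data. Li, Tang, and Li gave sufficient conditions based on linear feedback. We give conditions that are necessary for every causal controller, even a centralized nonlinear one, and sufficient for an explicit distributed controller. They consist of regulator equations with an eventually nonnegative solution and one convex inequality per agent. This inequality is solvable exactly when some member of an explicit family of second-order cone programs is feasible. Examples show that the design can succeed when no static gain is positively stabilizing, and that it can outperform all linear dynamic controllers by an arbitrarily large factor.

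\section{Introduction}

Consensus is a basic task in the coordination of networked systems. For heterogeneous linear agents without constraints it is well understood: the agents synchronize local copies of a reference model, and each agent tracks its own copy \cite{wieland,su}. In many networks, however, the states are concentrations, inventories, or populations. The controller must then keep them nonnegative during transients and under disturbances.

Positive consensus of identical agents was studied in \cite{valcher14,valcher17} and, on directed graphs, in \cite{liu}. Li, Tang, and Li \cite{ltl} formulated the robust problem for heterogeneous agents. Their main theorem solves it when the regulator equations have a nonnegative solution $(X_i,U_i)$ and a gain $-B_i^\top Q_i^{-1}$, with $Q_i$ diagonal, gives a Metzler closed loop satisfying a bounded real inequality. Later work treats discrete-time leader-following \cite{lztl} and reachable-set bounds over directed switching networks \cite{fan}. These results concern particular classes of protocols, so the failure of their conditions leaves solvability undecided.

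For a single positive plant, exact conditions are known within the class of static linear gains. The $\mathcal H_\infty$ case is due to Tanaka and Langbort \cite{tanaka}, and the $L_1$ and $L_\infty$ cases can be found in \cite{briat,rantzer}. Linear feedback from positive observers is studied in \cite{ohlin}. To our knowledge, no exact condition is available when all controllers are allowed. The distinction matters, because a nonlinear controller can act differently on different faces of the orthant.

We obtain such a condition for the agents, graphs, and patterns of \cite{ltl}. Two properties of the controller in \cite{ltl} are made part of the problem: internal stability, and selection of the consensus trajectory by averaging. The contributions are the following.
\begin{itemize}
\item We give necessary and sufficient conditions for solvability at some level below $\gamma$ (Theorem~\ref{thm:main}). Necessity holds for all causal controllers, and sufficiency is attained by distributed state feedback. The theorem contains \cite[Theorem~1]{ltl}. It places no sign restriction on $U_i$, needs only eventual nonnegativity of $X_i$, and does not need a Metzler closed loop.
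\item We give finite convex programs that detect every solvable instance of the gain condition and return a controller (Theorem~\ref{thm:socp}).
\item We show that the improvement over linear controllers is unbounded, and that deciding the exact condition is co-NP-hard (Section~\ref{sec:ex}).
\end{itemize}

Several tools are borrowed. The two-step scheme and the reference generator come from \cite{ltl}, and necessity of regulator equations goes back to \cite{francis}. Game values are used as storage functions in \cite{soravia}, and conjugate storage functions in \cite{goebel}. Elimination of the input is modeled on \cite{gahinet}, regularization by inf-convolution on \cite{clss}, and the use of an inward-pointing input on \cite{soner}.

Section~\ref{sec:pre} collects preliminaries and Section~\ref{sec:form} states the problem. Section~\ref{sec:main} contains the design and the proofs. Examples and conclusions follow in Sections~\ref{sec:ex} and \ref{sec:con}.

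\section{Preliminary}\label{sec:pre}

Inequalities between vectors or matrices are entrywise, and $\prec$ is the definite order. We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$, also entrywise. The symbols $\I$, $\one$, and $\iota_j$ denote the identity, the all-one vector, and the $j$th unit vector. The Euclidean or spectral norm is $\|\cdot\|$, the maximum norm is $|\cdot|_\infty$, and the norm of $L_2[0,T]$ is $\|\cdot\|_T$. Convolution on $[0,\infty)$ is denoted by $*$.

A square matrix $A$ is Metzler if $A+a\I\ge0$ for some $a>0$. In that case
\begin{equation}\label{eq:metz}
p^\top Ag\le p_+^\top(A+a\I)g\qquad\text{whenever } g\ge0 \text{ and } p^\top g\ge0 .
\end{equation}

\begin{lemma}\label{lem:pos}
Let $F:\R^n\to\R^n$ be globally Lipschitz, with $F_j(x)\ge0$ whenever $x\ge0$ and $x_j=0$. If $\dot x=F(x)+f(t)$, $f\ge0$, and $x(0)\ge0$, then $x(t)\ge0$ for all $t\ge 0$.
\end{lemma}
\pb Since $x_-^\top F(x_+)\ge0$, we have $\frac{\mathrm d}{\mathrm dt}\|x_-\|^2\le-2x_-^\top(F(x)-F(x_+))\le c\|x_-\|^2$. Apply Gronwall's inequality. \pe

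Let $\W$ be the set of convex functions $W:\R^n\to\R$ that are nondecreasing in each variable and satisfy $W(sp)=s^2W(p)$ for $s\ge0$.

\begin{lemma}\label{lem:W}
For $W\in\W$ there is $c>0$ such that, for all $p,q\in\R^n$ and $x\in\partial W(p)$,
\begin{gather*}
0\le W(p)\le c\|p_+\|^2,\qquad x\ge0,\qquad \|x\|\le c\|p_+\|,\\
p^\top x=2W(p),\qquad q^\top x\le2\sqrt{W(p)W(q)}.
\end{gather*}
\end{lemma}
\pb Convexity gives $W(p)/4=W(p/2)\le W(p)/2$, so $W\ge0$. Also $W(p)\le W(p_+)\le c'\|p_+\|^2$. Now use $W(p')\ge W(p)+x^\top(p'-p)$. The choice $p'=p-\iota_j$ gives $x_j\ge0$. The choice $p'=p+s\iota_j$ gives $sx_j\le c'(\|p_+\|+s)^2$ for all $s>0$, so $x_j\le4c'\|p_+\|$. The choice $p'=sp$ with $s\to1$ from both sides gives $p^\top x=2W(p)$. Finally, $p'=sq$ gives $q^\top x\le sW(q)+W(p)/s$ for all $s>0$. \pe

We use the following facts about the conjugate $f^*(x)=\sup_p\{p^\top x-f(p)\}$ of a proper convex function \cite{rock,rw}. The function $f^{**}$ is the lower semicontinuous hull of $f$. For closed $f$, the relations $x\in\partial f(p)$, $p\in\partial f^*(x)$, and $f(p)+f^*(x)=p^\top x$ are equivalent. If $f$ is finite and strongly convex, then $\nabla f^*(x)$ is the maximizer in the definition of $f^*(x)$ and is globally Lipschitz. Finally, a closed convex function that is finite on $\R^n_+$ is continuous relative to $\R^n_+$ \cite[Theorems 10.2 and 20.5]{rock}.

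\section{Problem Formulation}\label{sec:form}

Consider $N\ge2$ agents
\begin{equation}\label{eq:agent}
\dot x_i=A_ix_i+B_iu_i+D_id,\qquad y_i=C_ix_i,\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\R^{n_i}$, $A_i$ Metzler, and $B_i,C_i,D_i\ge0$. The inputs $u_i$ may take either sign. The disturbance $d$ is always nonnegative and locally essentially bounded. Agent $i$ holds a private vector $w_{i0}\in\R^{n_0}_+$, and the outputs are to follow the pattern
\begin{equation}\label{eq:pattern}
\dot x_0=A_0x_0,\qquad y_0=C_0x_0,\qquad x_0(0)=\frac1N\sum_{i=1}^Nw_{i0}.
\end{equation}
Put $e_i=y_i-y_0$. The agents communicate over a piecewise constant undirected graph $\mathcal G_{\sigma(t)}$ with adjacency entries $a_{ij}(t)\in\{0,1\}$.

A \emph{causal rule} assigns locally square integrable inputs to the initial data and the disturbance, in such a way that the inputs on $[0,T]$ do not depend on the values of $d$ after $T$. It may be centralized, nonlinear, time-varying, or infinite-dimensional, and it may measure $d$.

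\begin{problem}\label{prob}
Given a level $\gamma>0$, find a causal rule, matrices $X_i$, and a constant $\beta$ such that, for all initial data $x_i(0)\ge0$ and $w_{i0}\ge0$, the following hold for every $i$ with some $\kappa$ independent of $d$.
\begin{itemize}
\item[1)] $x_i(t)\ge0$ for all $t\ge0$ and all $d$.
\item[2)] $e_i(t)\to0$ when $d\equiv0$.
\item[3)] $\int_0^\infty\|e_i\|^2\dd t\le\gamma^2\int_0^\infty\|d\|^2\dd t+\kappa$ for all $d$.
\item[4)] $\int_0^\infty\|x_i-X_ix_0\|^2\dd t\le\beta^2\int_0^\infty\|d\|^2\dd t+\kappa$ for all $d$.
\end{itemize}
\end{problem}

Properties 1)--3) are those of \cite{ltl}, where $x_0(0)$ is only required to exist. Prescribing it as in \eqref{eq:pattern} excludes the trivial solution in which all agents track a trajectory agreed in advance. Property 4) expresses internal stability. The controller of \cite[Theorem~1]{ltl} meets both additions: its consensus trajectory is \eqref{eq:pattern}, and its error $x_i-X_ix_0$ obeys a stable linear system driven by $d$ and an exponentially decaying signal.

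We keep the first two assumptions of \cite{ltl}.

\begin{assumption}\label{ass:exo}
$A_0$ is Metzler and its spectrum lies in the closed right half-plane.
\end{assumption}
\begin{assumption}\label{ass:graph}
The graph $\mathcal G_{\sigma(t)}$ is connected at every time.
\end{assumption}

The third assumption of \cite{ltl}, a solution $X_i\ge0$, $U_i\ge0$ of the regulator equations, is not made.

\section{Main Result}\label{sec:main}

When only one agent is involved, we drop its index. We fix $a>0$ with $A+a\I\ge0$ and $A_0+a\I\ge0$, and put
\[
b=B\one,\qquad \Ac=\{j: b_j>0\}.
\]
The rows of $B$ outside $\Ac$ are zero.

\subsection{Two-step design scheme}

The first step produces a reference for the state of each agent. The second step keeps the state above this reference and attenuates the disturbance.

We start from the generator of \cite{ltl},
\begin{equation}\label{eq:gen}
\dot w_i=A_0w_i+\mu\sum_{j=1}^Na_{ij}(t)(w_j-w_i),\qquad w_i(0)=w_{i0}.
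\end{equation}
Here $\mu>\|A_0\|/\underline\lambda$, and $\underline\lambda>0$ is the least algebraic connectivity among the finitely many graphs that occur. Our tracking condition is the following.

\medskip\noindent\textbf{Condition (R).} There are matrices $X,U$ and a time $t_*\ge0$ such that
\begin{equation}\label{eq:R}
AX+BU=XA_0,\qquad CX=C_0,\qquad Xe^{A_0t_*}\ge0 .
\end{equation}

Given $K$ with $A+BK$ Hurwitz, but not necessarily Metzler, the agent runs the model
\begin{equation}\label{eq:model}
\begin{aligned}
\dot\zeta&=A\zeta+Bv,& v&=Uw+K(\zeta-Xw),& \zeta(0)&=0,\\
\dot s&=-as+\nu,& \nu&=\phi\big((A+a\I)\zeta+Bv\big),& s(0)&=0,
\end{aligned}
\end{equation}
where $\phi(z)=\max_{j\in\Ac}(z_j)_-/b_j$, and $\phi=0$ if $\Ac$ is empty. The scalar $s$ compensates for negative excursions of $\zeta$.

\begin{lemma}\label{lem:model}
Under Assumptions \ref{ass:exo}--\ref{ass:graph} and Condition (R), the signals $\zeta-Xx_0$ and $s$ decay exponentially. Moreover, $s\ge0$ and $\zeta_j+sb_j\ge0$ for $j\in\Ac$. This remains true if a nonnegative, exponentially decaying term is added to $\nu$.
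\end{lemma}
\pb As in \cite[Lemma 2]{ltl}, the average of the $w_i$ equals $x_0$, and the vector $\tilde w$ with blocks $w_i-x_0$ satisfies $\frac{\mathrm d}{\mathrm dt}\|\tilde w\|^2\le2(\|A_0\|-\mu\underline\lambda)\|\tilde w\|^2$. The error $\tilde\zeta=\zeta-Xx_0$ obeys
\[
\dot{\tilde\zeta}=(A+BK)\tilde\zeta+B(U-KX)(w-x_0).
\]
Hence $\tilde\zeta$ and $\dot{\tilde\zeta}$ decay exponentially. The argument of $\phi$ in \eqref{eq:model} is
\[
\dot\zeta+a\zeta=Xe^{A_0t}(A_0+a\I)x_0(0)+\dot{\tilde\zeta}+a\tilde\zeta .
\]
Its first term is nonnegative for $t\ge t_*$, because $e^{A_0(t-t_*)}\ge0$. So $\nu$ and $s$, which are nonnegative, decay exponentially. For $j\in\Ac$, the definition of $\phi$ gives $(\frac{\mathrm d}{\mathrm dt}+a)(\zeta_j+sb_j)=\dot\zeta_j+a\zeta_j+\nu b_j\ge0$, and $\zeta_j+sb_j$ starts at zero. \pe

\subsection{Algorithm design and solvability analysis}

Define
\[
H_\gamma(p,x)=2p^\top Ax+\|Cx\|^2+\gamma^{-2}\|(D^\top p)_+\|^2 .
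\]

\noindent\textbf{Condition (W$_\gamma$).} There are $W\in\W$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:W}
H_\gamma(p,x)\le-\varepsilon\|p_+\|^2\qquad\text{for all } p\in\ker B^\top,\ x\in\partial W(p).
\end{equation}

Since $H_\gamma$ is convex in $x$, this is a convex constraint on $(W,\varepsilon)$. Given a solution and parameters $\delta,\lambda,\rho>0$, put $S=\I-\delta b\one^\top$ and
\begin{equation}\label{eq:V}
V(x)=\max_{p\in\R^n}\Big\{p^\top Sx-W(p)-\frac\delta2\|p_+\|^2-\frac\lambda2\|p\|^2\Big\}.
\end{equation}
Let $\pi(x)$ be the unique maximizer and set
\[
\psi(x)=-\rho B^\top\pi(x).
\]
The maps $\pi$ and $\psi$ are globally Lipschitz and positively homogeneous of degree one. The function $V$ is convex and positively homogeneous of degree two, with $\nabla V=S^\top\pi$. If $S$ is invertible, $V$ lies between two positive multiples of $\|x\|^2$.

The distributed controller consists of \eqref{eq:gen}, \eqref{eq:model}, and
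\begin{equation}\label{eq:ctrl}
u_i=v_i+\nu_i\one+\psi_i(x_i-\zeta_i-s_ib_i).
\end{equation}
Agent $i$ uses $n_0+n_i+1$ controller states and transmits only $w_i$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:exo}--\ref{ass:graph}, the following are equivalent for every $\gamma>0$.
\begin{itemize}
\item[(a)] Some causal rule solves Problem~\ref{prob} at some level less than $\gamma$.
\item[(b)] Every agent satisfies Conditions (R) and (W$_\gamma$).
\item[(c)] With suitable parameters, the distributed controller \eqref{eq:gen}, \eqref{eq:model}, \eqref{eq:ctrl} solves Problem~\ref{prob} at some level less than $\gamma$, and $e_i\to0$ exponentially when $d\equiv0$.
\end{itemize}
In (c), the Lipschitz maps $\phi_i$ and $\psi_i$ may be replaced by time-varying $C^\infty$ maps.
\end{theorem}

The proof rests on two lemmas about one agent. The first shows that $\psi$ provides both positivity and dissipation.

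\begin{lemma}\label{lem:fb}
Under Condition (W$_\gamma$), there are $\delta,\lambda,\rho,\varepsilon_1>0$ and $\gamma_1\in(0,\gamma)$ such that $S$ is invertible and, for all $x\ge0$,
\begin{gather}
(Ax+B\psi(x))_j\ge0\quad\text{if } x_j=0,\label{eq:tan}\\
H_{\gamma_1}(\nabla V(x),x)+2\nabla V(x)^\top B\psi(x)\le-\varepsilon_1\|x\|^2.\label{eq:dis}
\end{gather}
\end{lemma}
\pb \emph{Step 1: choice of $\delta$.} Let $c$ be as in Lemma~\ref{lem:W} and put $c_0=1/(3\sqrt n(c+1))$. Suppose that $\delta\le1$, $p\in\ker B^\top$, $\|p_+\|\ge c_0$, and $y\in\partial W(p)$. The vector $g=\delta(p_++b)\ge0$ satisfies $p^\top g=\delta\|p_+\|^2$ and $\|g\|\le\delta(1+\|b\|/c_0)\|p_+\|$. By \eqref{eq:metz} and $\|y\|\le c\|p_+\|$,
\begin{equation}\label{eq:pert}
H_\gamma(p,y+g)\le H_\gamma(p,y)+c_1\delta\|p_+\|^2\le-(\varepsilon-c_1\delta)\|p_+\|^2,
\end{equation}
where $c_1$ does not depend on $\delta$, $p$, or $y$. Fix $\delta\in(0,1]$ with
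\[
c_1\delta\le\varepsilon/2,\qquad \delta\one^\top b\le1/3,\qquad \delta\|\one\one^\top B\|\le1/2,
\]
where $\one\one^\top B$ is square. Then $S$ is invertible.

By homogeneity it suffices to consider the simplex $\Delta=\{x\ge0:\one^\top x=1\}$. Let $W_1(p)=W(p)+\frac\delta2\|p_+\|^2$. For $x\in\Delta$ and $p=\pi(x)$, optimality in \eqref{eq:V} reads
\begin{equation}\label{eq:opt}
x-\delta b=z+\lambda p,\qquad z=y+\delta p_+\in\partial W_1(p),\qquad y\in\partial W(p).
\end{equation}
Since $p^\top z\ge0$ and $z\ge\delta p_+$, we have, for every $\lambda$,
\begin{equation}\label{eq:bd}
\|z\|\le\|x-\delta b\|\le2,\qquad \|p_+\|\le2/\delta .
\end{equation}

\emph{Step 2: positivity.} Let $x_j=0$, so that $(Ax)_j\ge0$. If $j\notin\Ac$, then $(B\psi(x))_j=0$. If $j\in\Ac$, then \eqref{eq:opt} gives $p_j\le-\delta b_j/\lambda$. As $BB^\top\ge0$,
\[
(BB^\top p)_j\le-(BB^\top)_{jj}\,\delta b_j/\lambda+2\|B\|^2/\delta,
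\]
which is negative for small $\lambda$. Thus \eqref{eq:tan} holds for all small $\lambda$ and all $\rho>0$.

\emph{Step 3: the regularization error.} Let $\Delta_\lambda=\{x\in\Delta:B^\top\pi(x)=0\}$. We claim that $\lambda\|p\|^2\to0$ as $\lambda\to0$, uniformly over $x\in\Delta_\lambda$.

For such $x$ we have $b^\top p=0$. By \eqref{eq:bd}, the entries $p_j$ with $j\in\Ac$ are therefore bounded independently of $\lambda$. Let $\hat p$ be $p$ with these entries replaced by zero. The vector $z+\lambda\hat p$ has entries $z_j$ for $j\in\Ac$ and $x_j$ otherwise. So it is nonnegative and has norm at most $3$. Since $p\in\partial W_1^*(z)$,
\[
\lambda\|\hat p\|^2\le W_1^*(z+\lambda\hat p)-W_1^*(z).
\]
On $\R^n_+$ we have $0\le W_1^*\le\|\cdot\|^2/(2\delta)$. Hence the right-hand side is bounded, and $\|\lambda\hat p\|=O(\sqrt\lambda)$. The function $W_1^*$ is uniformly continuous on bounded subsets of $\R^n_+$, so the right-hand side tends to zero uniformly. This proves the claim. It follows that $\lambda\|p\|\to0$ uniformly as well.

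\emph{Step 4: dissipation.} Let $x\in\Delta_\lambda$, with $\lambda$ so small that $|\lambda\one^\top p|\le1/3$. Summing the entries of \eqref{eq:opt} gives $1/3\le\one^\top z\le\sqrt n(c+1)\|p_+\|$. Thus $\|p_+\|\ge c_0$ and \eqref{eq:pert} applies. Since $x=y+g+\lambda p$ and $\nabla V(x)=S^\top p=p$,
\[
H_\gamma(\nabla V(x),x)\le-\varepsilon c_0^2/2+2\lambda\|A\|\|p\|^2+2\lambda\|C\|^2\|p\| .
\]
Fix $\lambda$ so small that this is negative on $\Delta_\lambda$ and Step 2 applies.

For any $x\in\Delta$, the identity $SB=B(\I-\delta\one\one^\top B)$ gives
\[
2\nabla V(x)^\top B\psi(x)\le-\rho\|B^\top\pi(x)\|^2 .
\]
On the compact subset of $\Delta$ where $H_\gamma(\nabla V(x),x)\ge0$, the continuous function $B^\top\pi$ has no zero. Hence $H_\gamma(\nabla V,x)+2\nabla V^\top B\psi<0$ on all of $\Delta$ for large $\rho$. By compactness this persists for some $\gamma_1<\gamma$, and \eqref{eq:dis} follows by homogeneity. \pe

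The second lemma extracts $W$ from an arbitrary controller. It assumes no bound on the input, and it allows the bias to depend on the horizon.

\begin{lemma}\label{lem:conv}
Suppose that an agent has the following properties.
\begin{itemize}
\item[(i)] For $d\equiv0$ and each $x(0)=\iota_j$, some locally square integrable input yields a nonnegative trajectory in $L_2[0,\infty)$.
\item[(ii)] There are one initial state, a causal rule, constants $\gamma_0<\gamma$ and $\beta$, and a finite function $\kappa(T)$ such that, for all $d$ and $T$,
\[
x\ge0,\qquad \|Cx\|_T\le\gamma_0\|d\|_T+\kappa(T),\qquad \|x\|_T\le\beta\|d\|_T+\kappa(T).
\]
\end{itemize}
Then Condition (W$_\gamma$) holds.
\end{lemma}
\pb \emph{Step 1: a nonnegative impulse response.} Arrange the trajectories and inputs of (i) as columns of matrices $\Phi\ge0$ and $\Theta$. Then $\dot\Phi=A\Phi+B\Theta$ and $\Phi(0)=\I$. Choose $T_0$ with $\|\Phi(T_0)\|\le1/2$. For $0\le t<T_0$ and integers $k\ge1$, redefine
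\[
\Phi(t+kT_0)=\Phi(t)\Phi(T_0)^k,\qquad \Theta(t+kT_0)=\Theta(t)\Phi(T_0)^k .
\]
The equation and the sign of $\Phi$ are preserved, and now $\Phi,\Theta\in L_1\cap L_2$.

\emph{Step 2: bounding the input and removing the bias.} Projecting the input in (ii) onto the range of $B^\top$ does not change the state. So we may assume that it takes values there. For $h>0$ let $\chi(t)=h^{-1}e^{-(a+1/h)t}$, and write $\bar f=\chi*f$. Then $\|\bar f\|_T\le\|f\|_T$, and
\[
h^{-1}x-(a+h^{-1})\bar x=\dot{\bar x}=A\bar x+B\bar u+D\bar d+\chi x(0).
\]
Since $B$ is injective on the range of $B^\top$, this gives $\|\bar u\|_T\le c_h\|d\|_T+\kappa_h(T)$, where $c_h$ is independent of $T$.

Given $d$, apply the rule to $kd$ for $k=1,2,\dots$, and divide the filtered input by $k$. The resulting sequence is bounded in every $L_2[0,T]$. Let $u^\circ$ be its weak limit along a free ultrafilter, using the same ultrafilter for all $d$ and $T$. Then $d\mapsto u^\circ$ is causal. The correspondingly scaled filtered states converge weakly to the solution of
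\[
\dot x^\circ=Ax^\circ+Bu^\circ+D\bar d,\qquad x^\circ(0)=0.
\]
Nonnegativity and norm bounds pass to weak limits. Hence
\[
x^\circ\ge0,\quad \|Cx^\circ\|_T\le\gamma_0\|d\|_T,\quad \|x^\circ\|_T\le\beta\|d\|_T,\quad \|u^\circ\|_T\le c_h\|d\|_T .
\]

\emph{Step 3: restoring the disturbance.} For $z\ge0$, put $f=h(A+a\I)D\bar d\ge0$ and
\[
x=x^\circ+hD\bar d+\Phi*f+\Phi z,\qquad u=u^\circ+\Theta*f+\Theta z .
\]
The identity $h\dot{\bar d}=d-(1+ah)\bar d$ shows that $\dot x=Ax+Bu+Dd$. Moreover, $x(0)=z$, $x\ge0$, and $u$ is causal. We have $\|Cx\|_T\le(\gamma_0+ch)\|d\|_T+c\|z\|$, with $c$ independent of $h$ and $T$.

Fix $h$ with $\gamma_0+ch<\gamma$. Both $\|x\|_T$ and $\|u\|_T$ are at most a constant times $\|d\|_T+\|z\|$. So there are $\eta,c_2>0$ such that the cost
\[
\ell=\|Cx\|^2+\eta\|x\|^2+\eta\|u\|^2-\gamma^2\|d\|^2
\]
satisfies $\frac12\int_0^T\ell\dd t\le c_2\|z\|^2$ for all $d$ and $T$.

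\emph{Step 4: the value function.} For $z\ge0$ define
\[
J(z)=\inf\ \sup_{d,\,T\ge0}\ \frac12\int_0^T\ell\dd t,
\]
where the infimum runs over causal rules that keep the trajectory from $z$ nonnegative for every $d$. Set $J=\infty$ outside $\R^n_+$. Step 3 gives $J(z)\le c_2\|z\|^2$. Variation of constants bounds $\|z\|$ by a multiple of the $L_2[0,1]$ norm of $(x,u)$ when $d\equiv0$, so $J(z)\ge c_3\|z\|^2$ for some $c_3>0$.

Convex combinations of rules preserve nonnegativity, and $\ell$ is convex in $(x,u)$. Hence $J$ is convex. Replacing a rule $u[d]$ by $r\,u[d/r]$ shows that $J(rz)=r^2J(z)$ for $r>0$. Therefore $W=J^*$ belongs to $\W$, and $W(p)\ge\|p_+\|^2/(4c_2)$.

\emph{Step 5: the inequality.} Let $p\in\ker B^\top$ and $y\in\partial W(p)$. The lower semicontinuous hull of $J$ takes the value $p^\top y-W(p)$ at $y$. So for each $\theta>0$ there is $z\ge0$ with
\[
\|z-y\|\le\theta,\qquad J(z)\le p^\top z-W(p)+\theta^2 .
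\]
Take a rule that is $\theta^2$-optimal at $z$, and apply the constant disturbance $d=\gamma^{-2}(D^\top p)_+$ on $[0,\theta]$. The continuation of this rule is admissible from $x(\theta)$, so
\[
\frac12\int_0^\theta\ell\dd t+J(x(\theta))\le J(z)+\theta^2 .
\]
Using $J(x(\theta))\ge p^\top x(\theta)-W(p)$ and $p^\top B=0$, we obtain
\[
\int_0^\theta\big(H_\gamma(p,x)+\eta\|x\|^2+\eta\|u\|^2\big)\dd t\le4\theta^2 .
\]
The function $H_\gamma(p,\cdot)+\eta\|\cdot\|^2$ is bounded below, so $\int_0^\theta\|u\|^2\dd t=O(\theta)$. Consequently $\max_{t\le\theta}\|x(t)-y\|\to0$. Dividing by $\theta$ and letting $\theta\to0$ gives $H_\gamma(p,y)\le-\eta\|y\|^2$. Finally, $\|p_+\|\|y\|\ge p^\top y=2W(p)\ge\|p_+\|^2/(2c_2)$, which yields \eqref{eq:W}. \pe

\noindent\textbf{Proof of Theorem~\ref{thm:main}.} Clearly (c) implies (a).

\emph{(b) implies (c).} Choose the parameters of Lemma~\ref{lem:fb}. By \eqref{eq:tan}, \eqref{eq:dis}, and Lemma~\ref{lem:pos}, the feedback $u=\psi(x)$ drives each $\iota_j$ to zero exponentially when $d\equiv0$. Thus $(A,B)$ is stabilizable, and a gain $K$ for \eqref{eq:model} exists. The closed loop is globally Lipschitz, so its solutions exist for all time. The variable $\xi=x-\zeta-sb$ satisfies
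\[
\dot\xi=A\xi+B\psi(\xi)+Dd+f,\qquad f=s(A+a\I)b,\qquad \xi(0)=x(0).
\]
By Lemma~\ref{lem:model}, $f\ge0$, and $f$ has an exponentially decaying bound independent of $d$.

Lemma~\ref{lem:pos} gives $\xi\ge0$. Hence $x_j=\xi_j+\zeta_j+sb_j\ge0$ for $j\in\Ac$. The other coordinates of $x$ do not receive $u$. They form a Metzler system with nonnegative forcing from $d$ and from the coordinates in $\Ac$, so they are nonnegative too. This proves 1).

For $d\ge0$ we have $2p^\top Dd\le\gamma_1^2\|d\|^2+\gamma_1^{-2}\|(D^\top p)_+\|^2$. With \eqref{eq:dis} and the linear growth of $\nabla V$, this gives
\[
2\frac{\mathrm d}{\mathrm dt}V(\xi)\le-\|C\xi\|^2-\frac{\varepsilon_1}2\|\xi\|^2+\gamma_1^2\|d\|^2+c\|f\|^2 .
\]
So $\xi$ decays exponentially when $d\equiv0$. In general, $\|C\xi\|_T^2+\frac{\varepsilon_1}2\|\xi\|_T^2\le\gamma_1^2\|d\|_T^2+\kappa_1$, with $\kappa_1$ independent of $d$ and $T$. Now
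\[
x-Xx_0=\xi+(\zeta-Xx_0+sb),\qquad e=C(x-Xx_0),
\]
and the term $\zeta-Xx_0+sb$ decays exponentially and does not depend on $d$. Properties 2) and 4) follow, and 3) holds at every level greater than $\gamma_1$. Choose a level below $\gamma$ that exceeds the values $\gamma_1$ of all agents.

For the smooth version, let $F$ be $\phi$ or $\psi$, with Lipschitz constant $L$. Let $\varrho$ be a smooth probability density supported in the unit ball, and replace $F$ by
\[
\hat F(t,z)=\int F(z+e^{-t}z')\varrho(z')\dd z'+Le^{-t}\one .
\]
This map is $C^\infty$, is Lipschitz in $z$, and satisfies $0\le\hat F-F\le2Le^{-t}\one$. Lemma~\ref{lem:model} covers the change in $\nu$, and the term $B(\hat\psi-\psi)\ge0$ can be included in $f$. The argument above then applies unchanged.

\emph{(a) implies (b).} Take all $w_{i0}=0$. Then 1) and 4) give hypothesis (i) of Lemma~\ref{lem:conv}. Applying 3) and 4) to disturbances truncated at time $T$ gives (ii), by causality. So (W$_\gamma$) holds.

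For (R), let $X$ be the matrix in 4), let $d\equiv0$, and let $x_0(0)$ run over the unit vectors. By Assumption~\ref{ass:exo}, a linear combination of entries of $e^{A_0t}$ that lies in $L_2$ vanishes identically. Both $\tilde x=x-Xx_0$ and $e$ lie in $L_2$. Hence $(CX-C_0)x_0\in L_2$, and $CX=C_0$. For $p\in\ker B^\top$,
\[
p^\top(AX-XA_0)x_0=\frac{\mathrm d}{\mathrm dt}(p^\top\tilde x)-p^\top A\tilde x .
\]
Convolving with $e^{-t}$ shows that $p^\top(AX-XA_0)(A_0+\I)^{-1}x_0\in L_2$. Thus $p^\top(AX-XA_0)=0$ for all such $p$, so $AX+BU=XA_0$ for some $U$.

Since $x\ge0$, we also have $(Xe^{A_0t})_-\in L_2$. Permute $A_0$ into block upper triangular form $(M_{kl})$ with irreducible or scalar diagonal blocks. Split a row of $Xe^{A_0t}$ accordingly into blocks $f_k(t)$. Then
\[
\dot f_k=f_kM_{kk}+\sum_{l<k}f_lM_{lk}.
\]
We show by induction that each $f_k$ is eventually nonnegative. Suppose that $f_l\ge0$ on $[T,\infty)$ for all $l<k$. By Perron--Frobenius theory, $e^{(M_{kk}-\alpha\I)t}\to qq'^\top$ for some real $\alpha$ and strictly positive vectors $q,q'$. If $f_k(t_1)q>0$ for some $t_1\ge T$, then $f_k(t)\ge f_k(t_1)e^{M_{kk}(t-t_1)}\ge0$ for large $t$. Otherwise $(f_k)_+q\le(f_k)_-q$ on $[T,\infty)$. Then $f_k\in L_2$, so $f_k\equiv0$. This completes the induction, and \eqref{eq:R} holds for large $t_*$. \pe

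Let $\gamma^*$ be the infimum of the levels at which Problem~\ref{prob} is solvable. If (R) holds for all agents, Theorem~\ref{thm:main} gives
\[
\gamma^*=\max_i\ \inf\{\gamma:\text{agent $i$ satisfies (W$_\gamma$)}\}.
\]
This value does not depend on the graphs or on the pattern, and centralized information cannot lower it. The linear designs are recovered as a special case.

\begin{corollary}\label{cor}
Let Assumptions \ref{ass:exo}--\ref{ass:graph} hold. Suppose that each agent satisfies (R) and has a gain $K_1$ and a diagonal $Q\succ0$ such that $\bar A=A+BK_1$ is Metzler and
\begin{equation}\label{eq:lmi}
\Lambda=\bar AQ+Q\bar A^\top+\gamma^{-2}DD^\top+QC^\top CQ\prec0 .
\end{equation}
Then statement (c) of Theorem~\ref{thm:main} holds.
\end{corollary}
\pb Take $W(p)=\frac12p_+^\top Qp_+$, so that $\nabla W(p)=Qp_+$. For $p\in\ker B^\top$ we have $p^\top AQp_+=p^\top\bar AQp_+\le p_+^\top\bar AQp_+$ and $(D^\top p)_+\le D^\top p_+$. Hence $H_\gamma(p,Qp_+)\le p_+^\top\Lambda p_+$. \pe

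The hypotheses of \cite[Theorem~1]{ltl} are the case $K_1=-B^\top Q^{-1}$, $U\ge0$, $t_*=0$. With $K_1$ free, \eqref{eq:lmi} is the condition of \cite{tanaka} for static gains.

Condition (W$_\gamma$) has a function as its unknown. We now reduce it to finite programs. Let $r\ge2$ satisfy $rb_j>\one^\top b$ for all $j\in\Ac$, and put
\[
\theta=\frac1{5r^4},\qquad \Sigma_r=\{p\in\ker B^\top:\ \max_jp_j=1,\ p\ge-r\one\}.
\]
For $0<h\le\theta/r$, an \emph{$h$-net} is a finite set $\{p^k\}\subset\Sigma_r$ with the following property. For each $q\in\Sigma_r$ there is $l$ such that $|q-p^l|_\infty\le h$, and $p^l_j=-r$ whenever $q_j=-r$. Such a net is obtained by covering each compact set $\{p\in\Sigma_r:p_j=-r\text{ for }j\in\mathcal J\}$, $\mathcal J\subset\{1,\dots,n\}$, separately.

Let $m_{kl}=3hr^2$ if $|p^k-p^l|_\infty\ge\theta$, and $m_{kl}=0$ otherwise. The unknowns are vectors $z^k\in\R^n_+$. With $\tau_k=(p^k)^\top z^k$, the constraints are, for all $k,l$,
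\begin{subequations}\label{eq:socp}
\begin{gather}
\one^\top z^k\le r,\qquad \tau_k\ge1/r,\qquad z^k_j=0\ \text{ if } p^k_j=-r,\label{eq:s1}\\
(p^l)^\top z^k+m_{kl}\le\sqrt{\tau_k\tau_l},\label{eq:s2}\\
H_\gamma(p^k+\one/r,\,z^k)+(2a/r)\one^\top z^k\le-1/r .\label{eq:s3}
\end{gather}
\end{subequations}
This is a second-order cone program in which $\gamma^{-2}$ enters linearly.

\begin{theorem}\label{thm:socp}
Every solution of \eqref{eq:socp} gives a function
\begin{equation}\label{eq:poly}
W(p)=\max_k\frac{(p^\top z^k)_+^2}{2\tau_k}
\end{equation}
that satisfies (W$_\gamma$), where $W=0$ if the net is empty. Conversely, if (W$_\gamma$) holds, then for every sufficiently large $r$ there is $h_r>0$ such that \eqref{eq:socp} is feasible for every $h$-net with $h\le h_r$.
\end{theorem}
\pb The function \eqref{eq:poly} lies in $\W$. Let $q\in\ker B^\top$. If $q\le0$, then $\partial W(q)=\{0\}$ and both sides of \eqref{eq:W} vanish. Otherwise, scale $q$ so that $\max_jq_j=1$. From $b^\top q=0$ we get $q_j>-r$ for $j\in\Ac$. Hence $\bar q=\max\{q,-r\one\}$ lies in $\Sigma_r$. Let $p^l$ be a net point for $\bar q$.

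By \eqref{eq:s1}, all $\tau_k$ lie in $[1/r,r]$, and $q^\top z^l=\bar q^\top z^l\ge\tau_l-hr>0$. If $k$ attains the maximum in \eqref{eq:poly} at $q$, comparison with the index $l$ gives
\begin{equation}\label{eq:act}
(p^l)^\top z^k+hr\ \ge\ q^\top z^k\ \ge\ \sqrt{\tau_k\tau_l}-hr^2 .
\end{equation}
With \eqref{eq:s2} this forces $m_{kl}=0$. So $|p^k-p^l|_\infty<\theta$ and $|\bar q-p^k|_\infty\le2\theta$.

Put $t=q^\top z^k/\tau_k$. We have $q^\top z^k\le\tau_k+2\theta r$. By \eqref{eq:act} and \eqref{eq:s2}, we also have $q^\top z^k\ge(p^l)^\top z^k-hr^2\ge\tau_k-2\theta r$. Thus $|t-1|\le2\theta r^2\le1/2$, and
\[
q/t\le\bar q/t\le p^k+(2\theta+4\theta r^3)\one\le p^k+\one/r .
\]
The function $p\mapsto H_\gamma(p,z^k)+2ap^\top z^k$ is nondecreasing in each variable, and $(q/t)^\top z^k=\tau_k$. So \eqref{eq:s3} gives
\[
H_\gamma(q,tz^k)=t^2H_\gamma(q/t,z^k)\le-1/(4r).
\]
The set $\partial W(q)$ is the convex hull of these vectors $tz^k$. Since $H_\gamma(q,\cdot)$ is convex, \eqref{eq:W} holds with $\varepsilon=1/(4rn)$.

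For the converse, take $V$ and $\psi$ from Lemma~\ref{lem:fb}, and let
\[
\hat W(p)=\max_{x\ge0}\{p^\top x-V(x)\}.
\]
Then $\hat W\in\W$, and $\hat W$ is bounded below by a positive multiple of $\|p_+\|^2$. For $p\in\ker B^\top$ with $\max_jp_j=1$, choose a maximizer $x(p)$. It lies in $\partial\hat W(p)$. By Lemma~\ref{lem:W}, both $\|x(p)\|$ and $p^\top x(p)$ stay between two positive constants.

At $x=x(p)$, optimality gives $\nabla V(x)-p\ge0$, with equality in each coordinate where $x_j>0$. Hence there is $r_0$ such that $x_j(p)=0$ whenever $p_j\le-r_0$. By \eqref{eq:tan}, we also have $(\nabla V(x)-p)^\top(Ax+B\psi(x))\ge0$. Together with $D\ge0$ and \eqref{eq:dis}, this gives
\[
H_\gamma(p,x(p))\le-\varepsilon_1\|x(p)\|^2\le-2\varepsilon_2
\]
for a constant $\varepsilon_2>0$.

To create the margins $m_{kl}$, let $\omega(p)$ be the vector with entries $\omega_{ij}(p)=(p_i+p_j/r)_+$, and let $R=\frac12\|\omega\|^2\in\W$. On $\Sigma_r$, the gradient $\nabla R$ is bounded independently of $r$, and its $j$th entry vanishes when $p_j=-r$. Moreover, $q^\top\nabla R(p)\le\omega(q)^\top\omega(p)$. On $\Sigma_r$ we have $\max_i\omega_{ij}(p)=1+p_j/r$ and $\max_{i,j}\omega_{ij}(p)=1+1/r$. So distinct points of $\Sigma_r$ have nonproportional vectors $\omega$. By compactness there is $c_r>0$ such that, for $p,q\in\Sigma_r$,
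\[
q^\top\nabla R(p)\le2\sqrt{R(p)R(q)}-c_r\qquad\text{if }|p-q|_\infty\ge\theta .
\]

Set $z^k=x(p^k)+\eta\nabla R(p^k)$. By \eqref{eq:metz}, there is $\eta>0$, independent of $r$, with $H_\gamma(p^k,z^k)\le-\varepsilon_2$. The left side of \eqref{eq:s3} differs from $H_\gamma(p^k,z^k)$ by $O(1/r)$. So \eqref{eq:s1} and \eqref{eq:s3} hold for large $r$. Finally, $\tau_k=2\hat W(p^k)+2\eta R(p^k)$. Lemma~\ref{lem:W} and the Cauchy--Schwarz inequality give \eqref{eq:s2} as soon as $3hr^2\le\eta c_r$. \pe

\begin{remark}
Lemma~\ref{lem:conv} also limits what can be achieved for a single consensus trajectory, because $\|x_0\|_T$ can be absorbed into $\kappa(T)$. For an agent with property (i), Condition (W$_\gamma$) is necessary as soon as 1), 3), and 4) hold at a level below $\gamma$ for one initial state and one $x_0(0)$. If $C$ has no zero column, property 4) can be omitted from this statement, since then $\|x\|\le c\|Cx\|$ on $\R^n_+$.
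\end{remark}

\begin{remark}
Eventual nonnegativity is already needed for ramps. Take
\[
A=\begin{bmatrix}0&0\\1&-1\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=[1\ \ 1],\quad A_0=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad C_0=[4\ \ 0].
\]
The regulator equations force $X=\left[\begin{smallmatrix}2&1\\2&-1\end{smallmatrix}\right]$, so the third assumption of \cite{ltl} fails. Condition (R) holds with $t_*=1/2$.
\end{remark}

\section{Examples}\label{sec:ex}

We consider a family for which optimal levels can be computed by hand. Let $M\in\R^{m\times m}$ be skew-symmetric and let $G$ have $m$ rows. Give every agent the matrices
\[
A=-\I+\begin{bmatrix}M_+&M_-\\M_-&M_+\end{bmatrix},\qquad B=C^\top=\begin{bmatrix}\I\\\I\end{bmatrix},\qquad D=\begin{bmatrix}G_+\\G_-\end{bmatrix}.
\]
For the scalar pattern $A_0=0$, $C_0=2\cdot\one$, Condition (R) holds with $X=\one$ and $U=\one-(M_++M_-)\one$.

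The elements of $\ker B^\top$ have the form $p=(q,-q)$. For $W(p)=\frac12\|p_+\|^2$ we find
\[
H_\gamma(p,p_+)=-\|q\|^2+\gamma^{-2}\|(G^\top q)_+\|^2,\qquad \|p_+\|=\|q\| .
\]
Theorem~\ref{thm:main} therefore gives
\[
\gamma^*\le\|G\|_+:=\max\{\|Gd\|:d\ge0,\ \|d\|=1\}.
\]
For lower bounds, take zero initial data and put $z=[\I\ \ {-\I}]x$. Under any rule satisfying 1),
\begin{equation}\label{eq:z}
\dot z=(M-\I)z+Gd,\qquad e=Cx\ge z_++z_- .
\end{equation}
If $M=0$, constant disturbances on long intervals show that $\gamma^*=\|G\|_+$.

\medskip\noindent\textbf{Example 1 (no static gain works).} Let $M=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $G=[\I\ \ {-\I}]$. Each agent is a ring of four compartments, and each input acts on two opposite compartments. Here $X=\one$ and $U=0$, so all three assumptions of \cite{ltl} hold.

Column $j$ of $A$ vanishes in rows $j+2$ and $j+3$ modulo $4$, and these rows receive different inputs. So $A+BK_1$ is Metzler only if $K_1\ge0$. In that case $(A+BK_1)\one\ge0$, and $A+BK_1$ is not Hurwitz. The conditions of \cite{ltl} and \cite{tanaka} thus fail for every $\gamma$.

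In contrast, $\gamma^*=1$. Indeed $\|G\|_+=1$. For the lower bound, put $\omega=(\cos t,\sin t)$. The disturbance $d=(\omega_+,\omega_-)$ has norm one and gives $z=(1-e^{-t})\omega$ in \eqref{eq:z}.

\medskip\noindent\textbf{Example 2 (an unbounded gap to linear controllers).} Let $M=0$, let $m$ be a power of two, and let $G$ be an orthogonal matrix with entries $\pm1/\sqrt m$. Then $\gamma^*=1$.

Consider any solution of Problem~\ref{prob} under which the state depends linearly on $d$ for zero initial data. This includes dynamic and time-varying linear controllers. By \eqref{eq:z}, the response to $d\equiv\iota_k$ satisfies $e\ge(1-e^{-t})\one/\sqrt m$. Summing over $k$, the response to $d\equiv\one$ satisfies $e\ge(1-e^{-t})\sqrt m\,\one$. Every such controller therefore has level at least $\sqrt m$, while \eqref{eq:ctrl} attains every level above $1$.

\medskip\noindent\textbf{Example 3 (hardness).} Gains for nonnegative inputs are known to be related to copositivity \cite{ebihara}. We use this relation here. Let $\Gamma$ be the adjacency matrix of a graph with $n\ge2$ vertices and independence number $\alpha$. By the Motzkin--Straus theorem \cite{ms}, the minimum of $d^\top(\I+\Gamma)d$ over the unit simplex is $1/\alpha$. For an integer $1\le k\le n$, put $Z=k(\I+\Gamma)-\one\one^\top$. Then $d^\top Zd>0$ for all nonzero $d\ge0$ if and only if $\alpha<k$.

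The integer matrix $n^2\I-Z$ is symmetric and diagonally dominant. It therefore equals $G^\top G$ for a matrix $G$ with at most $n^3$ rows, each of the form $\iota_i^\top$ or $(\iota_i\pm\iota_j)^\top$. With this $G$ and $M=0$, we have $\gamma^*<n$ if and only if $\alpha<k$. Deciding statement (a) of Theorem~\ref{thm:main} is thus co-NP-hard, and no exact test runs in polynomial time unless $\mathrm P=\mathrm{NP}$.

\section{Conclusion}\label{sec:con}

Under Assumptions \ref{ass:exo}--\ref{ass:graph}, we have characterized when the internally stable robust positive consensus problem is solvable below a given gain level. Whenever any causal rule succeeds, a distributed state feedback of fixed order does too, and its nonlinear part can be obtained from finite convex programs. These programs can be very large, and we make no claim of numerical efficiency. We have not determined when the infimum $\gamma^*$ is attained, nor treated agents that measure only their outputs.

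\end{document}
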